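\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\diag}{diag}

\title{Guaranteed Tensor Decomposition via Orthogonalized ALS\\ up to Linear Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharan and Valiant showed that Orthogonalized Alternating Least Squares, randomly initialized and periodically restarted, recovers the factors of a symmetric rank $k$ tensor whose incoherence $c_{\max}$ and weight ratio $\gamma$ satisfy $\gamma c_{\max}=o(k^{-2})$. For random tensors in dimension $d$ this requires $k=o(d^{1/4})$. We prove that the same iteration, with the same restart schedule, succeeds on every symmetric or asymmetric tensor whose factor Gram matrices are within $1/\polylog(\gamma k)$ of the identity in spectral norm. This covers random tensors of rank $d/\polylog(\gamma d)$. With adaptive restarts, a small constant distance from the identity suffices for arbitrary weights, and the number of steps drops from $O(k\log k)$ to $O(k^{\alpha}\log 2\gamma)$ for any fixed $\alpha>0$. The resulting ranges, $k\le cd$ for random tensors and $c_{\max}\le c/k$ in the worst case, are the largest possible for this iteration up to the constant $c$.
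\end{abstract}

\section{Introduction}

Low rank tensor decompositions are usually computed by Alternating Least Squares (ALS). Its steps are cheap and easy to parallelize, but several of its estimates can be attracted to one heavy factor while lighter factors are missed. Orthogonalized ALS (Orth-ALS), proposed by \citet{SV}, counters this by orthogonalizing the estimates before each update.

\citet{SV} proved a global guarantee for this algorithm. Consider a symmetric rank $k$ tensor in dimension $d$. Let $c_{\max}$ be the largest correlation between two factors and $\gamma$ the ratio of the extreme weights. If $\gamma c_{\max}=o(k^{-2})$, then Orth-ALS with periodic random restarts recovers every factor, up to a small residual error, in $O(k(\log k+\log\log d))$ steps. Their experiments go well beyond this guarantee in three respects. The algorithm works at ranks far above the $d^{1/4}$ that the theorem allows for random tensors, a limit which they attributed to their analysis. It tolerates very skewed weights. It also finds many factors at once, whereas the theorem finds one at a time.

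In this paper we address these three gaps. Our first result keeps the iteration and its restart schedule. It replaces the incoherence condition by the requirement that the Gram matrices of the factors be within $1/\polylog(\gamma k)$ of the identity in spectral norm, and it drops the assumption of symmetry. The admissible rank for random tensors becomes $d/\polylog(\gamma d)$, and the admissible worst-case incoherence becomes $1/(k\polylog(\gamma k))$.

Our second result keeps the iteration but restarts only the estimates that fail a simple test. The Gram matrices may then be a small constant away from the identity, whatever the weights are, and $O(k^\alpha\log2\gamma)$ steps suffice. In particular, Orth-ALS recovers random tensors of rank proportional to $d$, with polynomially bounded weight ratio, in a number of steps that is an arbitrarily small power of the rank. To our knowledge, neither a rank beyond $d^{1/4}$ nor a sublinear number of steps was previously known for randomly initialized Orth-ALS on such tensors.

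Section~\ref{sec:back} reviews related work and Section~\ref{sec:not} fixes notation. Section~\ref{sec:alg} describes the algorithm and states the guarantees. Section~\ref{sec:over} explains the proofs, starting from orthogonal tensors. Complete proofs are in the Appendix.

\section{Background and Related Work}\label{sec:back}

\subsection{Related Work on Tensor Decomposition}

Noiseless tensors with linearly independent factors can be decomposed by simultaneous diagonalization \citep{LRA}, and sum-of-squares methods handle random tensors of rank nearly $d^{3/2}$ \citep{MSS}. Our subject is the behavior of a practical iteration from a random start, and we do not enlarge the class of tensors that can be decomposed in polynomial time.

\subsection{ALS and Its Orthogonalized Variants}

\citet{Usch} proved local convergence of standard ALS. \citet{HINW} gave an explicit local theorem, which for third order tensors assumes $\gamma c_{\max}\le ck^{-2}$. \citet{ASV} obtain global guarantees when ALS is run with $O(k^2)$ components. Iterations with a QR step were analyzed by \citet{WL} and \citet{HLY}. These recover the leading factors simultaneously in very few steps, but they assume orthogonal factors and gaps between the weights, and they use specially computed initializations. The closest result to ours is Theorem~1 of \citet{SV}. From its proof we take the view of each column as a perturbed power iteration, and the induction over columns.

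\subsection{Tensor Power Method}

\citet{AGJ} recover random tensors of rank $O(d)$ with rank one updates, using polynomially many SVD based initializations and a restriction on the weight ratio. For fourth order tensors, \citet{SBRL} analyze the power method with deflation and polynomially many random restarts when $c_{\max}\le c/k$, which corresponds to random tensors of rank about $\sqrt d$. Theorem~2 of \citet{SV} treats one random start at rank $o(d)$. It finds one factor, and it uses independence of the factors, which is lost once some of them have been recovered. That deflation errors need not accumulate was shown for nearly orthogonal tensors by \citet{AGHKT} and \citet{MHG}. Our Lemma~\ref{lem:defl} is a statement of this kind.

\section{Notation}\label{sec:not}

We consider $T=\sum_{i=1}^k w_i\,A^1_i\otimes A^2_i\otimes A^3_i$, where the matrices $A^\nu\in\R^{d\times k}$ have unit columns $A_i^\nu$. Signs are absorbed into the factors, so $w_i>0$. Let $W=\diag(w_i)$ and $\gamma=w_{\max}/w_{\min}$. Let $s$ be the number of distinct values of $\lfloor\log_2w_i\rfloor$, so that $s\le\min\{k,2+\log_2\gamma\}$. Define
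\[
\eps=\max_\nu\|(A^\nu)^TA^\nu-I\|,\qquad \rho=\max_{\nu,i}\|((A^\nu)^TA^\nu-I)e_i\|,
\]
where $\|\cdot\|$ is the spectral or Euclidean norm. With $c_{\max}=\max_{\nu,\,i\ne j}|\langle A_i^\nu,A_j^\nu\rangle|$ we have $\rho\le\eps\le kc_{\max}$ and $\rho\le\sqrt k\,c_{\max}$. If the columns of each $A^\nu$ are independent and uniform on the sphere and $k\le d$, then $\eps=O(\sqrt{k/d})$ with probability $1-O(e^{-k})$ \citep[Theorem 5.58]{Ver}.

A \emph{triple} $v=(v^1,v^2,v^3)$ has one vector for each mode. Its norms are those of the concatenation. We write $v(i)$ for its $i$th coordinates and $v_{-i}$ for the rest. Matrices act on triples mode by mode, and we omit the mode from the notation when possible. With $\circ$ the entrywise product, put $\phi(v)=(v^2\circ v^3,\;v^1\circ v^3,\;v^1\circ v^2)$. Then
\begin{equation}\label{eq:phi}
\|\phi(v)-\phi(\tilde v)\|\le2\max\{\|v\|_\infty,\|\tilde v\|_\infty\}\,\|v-\tilde v\| .
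\end{equation}
For a triple $q$ in $\R^d$, $T(q)$ is the scalar $T(q^1,q^2,q^3)$, and $T\times_\nu q^\nu$ is the matrix obtained by contracting mode $\nu$ with $q^\nu$. Constants are absolute unless stated otherwise.

\section{The Algorithm: Orth-ALS with Restarts}\label{sec:alg}

Orth-ALS maintains $k$ triples $x_1,\dots,x_k$, which we call columns. Algorithm~\ref{alg:step} is one step of the iteration of \citet{SV}. We read off the weights from the orthogonalized columns rather than the updated ones, which shields light factors from heavy ones and does not affect the iterates. A vector that vanishes is left equal to zero. To \emph{restart} a column is to draw its three vectors independently and uniformly from the unit sphere.

\begin{algorithm}[h]
\caption{One step of Orth-ALS}\label{alg:step}
\begin{algorithmic}[1]
\STATE In each mode, apply Gram--Schmidt to $x_1,\dots,x_k$ to obtain $q_1,\dots,q_k$.
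\STATE For all $j$, set $x_j=\big(T(\cdot,q_j^2,q_j^3),\,T(q_j^1,\cdot,q_j^3),\,T(q_j^1,q_j^2,\cdot)\big)$ and normalize each mode.
\STATE For all $j$, set $\hat w_j=|T(q_j)|$.
\end{algorithmic}
\end{algorithm}

\subsection{Performance Guarantees}

The \emph{periodic schedule} of \citet{SV} restarts all but the first $m$ columns after $m\tau$ steps, for $m=0,\dots,k-1$.

\begin{theorem}\label{thm:periodic}
There is a constant $C_0$ with the following property. Let $L\ge\max\{C_0,\log k,s\}$ and assume $\eps\le L^{-C_0}$. Let $0<\eta_*\le1/4$ satisfy $\eta_*\ge\rho$. Run Orth-ALS on the periodic schedule with $\tau\ge C_0(\log(kL)+\log\log(1/\eta_*))$. With probability at least $1-1/L$, after $k\tau$ steps and at every later step, up to relabelling,
\[
\min_\pm\|x_i^\nu\pm A_i^\nu\|\le C_0\min\{\gamma,L^8\}\,\eta_*^2,\qquad \Big|1-\frac{\hat w_i}{w_i}\Big|\le C_0\,\eta_*^2\qquad\text{for all } i,\nu .
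\]
\end{theorem}

If $\gamma c_{\max}=o(k^{-2})$, then $\eps=o(1/(\gamma k))$, so the theorem applies with some $L\to\infty$ that is at most $k\log d$. Taking $\eta_*=\max\{\rho,1/d\}$ returns the number of steps and the error bounds of \citet{SV}. The new hypothesis also holds when $c_{\max}\le1/(k\polylog(\gamma k))$, and for random tensors of rank $d/\polylog(\gamma d)$. We have not tried to optimize $C_0$, which is large.

The three modes are initialized independently even when $T$ is symmetric, as in Algorithm~1 of \citet{SV}. Their proof follows one vector shared by the three modes. Our proofs use the independence and do not cover a shared initialization.

\subsection{New Guarantees with Adaptive Restarts}

In subspace iteration for matrices, it is standard to \emph{lock} converged vectors by placing them first \citep{Saad}. Algorithm~\ref{alg:lock} does this for Orth-ALS. Locked columns continue to be updated, but are never restarted. The test asks whether three slices of $T$ are nearly of rank one. For a dense tensor it costs $O(kd^3)$, as does one step.

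\begin{algorithm}[h]
\caption{Orth-ALS with locking, with parameters $\beta,\tau,N$}\label{alg:lock}
\begin{algorithmic}[1]
\STATE Set $\theta=\|T\|_F$. All columns are unlocked.
\WHILE{some column is unlocked}
\STATE Restart the unlocked columns and take $\tau$ steps.
\STATE Lock each unlocked column $j$ with $|T(q_j)|\ge\max\{\theta,\ (1-\beta)\max_\nu\|T\times_\nu q_j^\nu\|_F\}$.
\STATE Move these columns directly behind those locked earlier, and take $\tau$ more steps.
\STATE Halve $\theta$ if the number of completed rounds is a multiple of $N$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lock}
For every $\alpha\in(0,1)$ there are $\eps_0,\beta,k_0>0$ with the following property. Let $k\ge k_0$ and $\eps\le\eps_0$, and let the weights be arbitrary. Set $\tau=\lceil\log k\rceil$ and $N=\lceil k^{5\alpha/6}\rceil$. With probability at least $1-1/k$, Algorithm~\ref{alg:lock} stops within $O(k^\alpha\log2\gamma)$ steps, and for any $\eta_*$ as in Theorem~\ref{thm:periodic}, a further $O(\log\log(1/\eta_*))$ steps bring both errors in that theorem to $O(\eta_*^2)$. The implied constants depend only on $\alpha$.
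\end{theorem}

The hypothesis holds when $c_{\max}\le\eps_0/k$, and with high probability for random tensors of rank $k\le c(\alpha)d$. Neither range can be extended by more than a constant factor. Orthogonalization needs $k\le d$. At $c_{\max}=1/(k-1)$ the factors can be the vertices of a regular simplex; the $k$ updated columns then lie in a space of dimension $k-1$, and orthogonalization breaks down.

At linear rank, the residual error $O(\rho^2)=O(k/d)$ is a small constant. It can be removed by switching to standard ALS, as in the Hybrid-ALS variant of \citet{SV}.

\begin{corollary}\label{cor:hybrid}
In Theorem~\ref{thm:lock}, assume also that $\gamma\eps\le c(\alpha)$ for a small enough $c(\alpha)>0$. After Algorithm~\ref{alg:lock} succeeds, take $O(\log\log4\gamma)$ further steps and then $t$ sweeps of standard ALS. The normalized columns are then within $2^{-t}$ of the true factors, up to signs and relabelling.
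\end{corollary}

\section{Proof Overview: the Orthogonal Tensor Case and Beyond}\label{sec:over}

Suppose that the factors are orthogonal and that some have been recovered exactly. Let $D$ be $W$ with the recovered weights set to zero. Up to scaling, the correlations of the next column with the factors satisfy $v_{t+1}=D\phi(v_t)$. Define
\[
p(v)=D^3(v^1\circ v^2\circ v^3),\qquad \mu(v)=\|p(v)\|_\infty^{1/3}.
\]
Direct substitution gives
\begin{equation}\label{eq:orth}
p(v_{t+1})=p(v_t)\circ p(v_t),\qquad v_{t+2}=p(v_t)\circ v_t .
\end{equation}
So the largest entry of $|p(v_0)|$ wins. Over $k$ restarts, we should expect the two largest entries to come within a factor $1+O(1/k)$ of each other at least once. \citet{SV} require the cross terms between factors, which they bound by $\gamma kc_{\max}$, to be smaller than this gap. This is where the exponent $-2$ comes from. We avoid it, and the other restrictions, with four observations.

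First, the cross terms cancel. Each is an odd function of one of the three initial vectors, so Gaussian concentration bounds it in terms of $\eps$. This uses no randomness in the tensor, so it remains valid after other factors have been recovered. We need it only for the first few steps, after which the iterate is nearly sparse and the spectral bound suffices.

Second, we need not predict which factor wins. The perturbation may be much larger than the gap and may change the winner. It is enough that a tie is unstable: along a line of initializations, those that stay tied for $t$ steps have measure at most about $2^{-t}$.

Third, heavy factors do no harm. A random start selects a factor whose weight is not far below the largest remaining one. Once a factor is recovered, orthogonality to its estimate gives an identity, \eqref{eq:key} below, in which the ratios of weights cancel.

Finally, columns that are searching at the same time hardly interact at first, since each is spread over many factors. A column with a slight lead on one factor amplifies it during these first steps. Later, the other columns can obstruct only a few factors. This lets Algorithm~\ref{alg:lock} lock many columns in each round.

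\section{Conclusion}

Randomly initialized Orth-ALS works at nearly linear rank on a fixed restart schedule. With adaptive restarts it works at linear rank, for any weights. Both theorems use restarts, and we do not know how to dispense with them. It also remains open whether polylogarithmically many steps suffice, and whether Theorem~\ref{thm:periodic} holds for constant $\eps$.

\appendix

\section{The effect of orthogonalization}

We first show that recovered factors stay recovered, and then describe the iteration followed by a later column. Throughout, the evolution of a column does not depend on the columns behind it.

Fix $R\ge1$. A triple $q$ of unit vectors is \emph{$\eta$-close} to factor $i$ if, in each mode,
\[
\min_\pm\|q\pm A_i\|\le\eta\qquad\text{and}\qquad\|(WA^Tq)_{-i}\|\le R\eta w_i .
\]
Triples $q_1,\dots,q_m$, orthonormal in each mode, are \emph{$\eta$-settled} if the factors can be labelled so that each $q_j$ is $\eta$-close to factor $j$, and $w_i\le Rw_j$ whenever $j\le m$ and $j<i\le k$. We use this labelling, call the factors $i>m$ \emph{remaining}, and write $\Pi$ for the coordinate projection onto them.

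\begin{lemma}\label{lem:defl}
There are constants $C_1\ge1$ and $0<c_1\le1/(2C_1)$ such that the following holds when $\eps\le c_1$ and $\rho\le\eta\le c_1/R$. Let $q_1,\dots,q_m$ be $\eta$-settled, with updates $x_1,\dots,x_m$.
\begin{enumerate}
\item In each mode $\min_\pm\|x_j\pm A_j\|\le C_1R\eta^2$. Also $|1-\hat w_j/w_j|\le C_1\eta^2$.
\item The Gram--Schmidt vectors of $x_1,\dots,x_m$ are $C_1\max\{\rho,R\eta^2\}$-settled.
\item Suppose $w_i\le1$ for $i>m$. Let $S_0=\diag(\max\{1,w_i\})$ and let $P$ project onto the orthogonal complement of $x_1,\dots,x_m$. Then $\|PAS_0-A\Pi\|\le C_1(\eps+R\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Applying Cauchy--Schwarz to $\sum_{i,j}(x_iM'_{ij})(M_{ij}y_j)$ gives the standard bound
\begin{equation}\label{eq:schur}
\|M\circ M'\|\le(\text{largest column norm of }M)\cdot(\text{largest row norm of }M').
\end{equation}
In each mode let $u_j=A^Tq_j$, so that $|u_j(j)|\ge1-\eta^2/2$. Let $U$ be the $k\times m$ matrix with columns $u_j/u_j(j)-e_j$, and let $Z_{ij}=w_iU_{ij}/w_j$. The columns of $U$ have norm $O(\eta)$ and those of $Z$ have norm $O(R\eta)$. By Bessel's inequality the rows of $U$ have norm $O(1)$. The rows $i\le m$ have norm $O(\eta)$, because $\sum_{j\ne i}\langle A_i,q_j\rangle^2\le1-\langle A_i,q_i\rangle^2\le\eta^2$.

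We treat mode 1. Put $B=Z^2\circ U^3$ and $H=U^2\circ U^3$, where superscripts denote modes. By \eqref{eq:schur}, $\|B\|=O(R\eta)$ and $\|H\|=O(\eta)$. The columns and the first $m$ rows of $B$ have norm $O(R\eta^2)$, and the first $m$ rows of $H$ have norm $O(\eta^2)$. The updates are nonzero multiples of the columns of
\begin{equation}\label{eq:X}
X=A(I_{k\times m}+B),
\end{equation}
whose singular values lie in $[1/2,2]$ for small $c_1$. Also $T(q_j)=w_j\prod_\nu u_j^\nu(j)\cdot(1+\sum_iB_{ij}U^1_{ij})$, and the last sum is $O(R\eta^3)$. This proves part 1.

Let $y$ be a unit vector orthogonal to $x_l$, and let $z=WA^Ty$. Multiplying $\langle y,X_l\rangle=0$ by $w_l$ gives
\begin{equation}\label{eq:key}
z(l)=-\sum_iH_{il}\,z(i).
\end{equation}

For part 2, we have $A^TX_j=e_j+O(\eta')$ in Euclidean norm, where $\eta'=\rho+R\eta^2$. With the bound on row $j$ of $B$, this gives $\|X_{<j}^TX_j\|=O(\eta')$. Hence the $j$th Gram--Schmidt vector $y$ is within $O(\eta')$ of $\pm A_j$. The condition on the weights then gives $\|z_{>j}\|=O(R\eta'w_j)$. Applying \eqref{eq:key} for all $l<j$ gives $\|z_{<j}\|\le O(\eta^2)w_j+O(\eta)\|z_{-j}\|$. Together these imply $\|z_{-j}\|=O(R\eta'w_j)$.

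For part 3, we have $\|(I-P)A\Pi\|\le2\|X^TA\Pi\|=O(\eps+R\eta)$ and $\|PA_{\le m}\|=\|PAB\|=O(R\eta)$. For a unit vector $y$ in the range of $P$, \eqref{eq:key} gives $\|z_{\le m}\|\le O(\eta)\|z\|$, while $\|z_{>m}\|\le2$. Thus $\|z_{\le m}\|=O(\eta)$, that is, $\|P(AW)_{\le m}\|=O(\eta)$. These three bounds prove the claim.
\end{proof}

In part 2, the quantity $C_1R\eta\le1/2$ is squared at each step until $\eta$ reaches $C_1\rho$. So if $C_1\rho\le c_1/R$, then
\begin{equation}\label{eq:polish}
\text{$(c_1/R)$-settled leading columns are $\max\{C_1\rho,2^{-2^t}\}$-settled $t$ steps later.}
\end{equation}

Now fix a small $\xi>0$. Suppose that the first $m<k$ columns are $\eta$-settled from the step before time $0$ onwards, where $\eta\ge\rho$ and
\begin{equation}\label{eq:env}
\eps+R\eta\le c\,\xi^2
\end{equation}
for a small constant $c$. The other columns are restarted at time $0$. Scale $T$ so that the largest remaining weight is $1$, and put $D=\Pi W$ and $S=S_0/\sqrt{1+\xi^2/2}$. For $l>m$ let $\psi_{l,t}=SA^Tq_{l,t}$, where $q_{l,t}$ is the orthogonalized column $l$ at time $t$. Coordinate $i$ is \emph{free} for column $j$ at time $t$ if
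\[
\sum_{m<l<j}\|\psi_{l,t}(i)\|^2\le\xi^2 .
\]
A triple $v$ is \emph{$r$-concentrated} on $i$ if $v^\nu(i)\ne0$ and $\|v^\nu_{-i}\|\le r|v^\nu(i)|$ for each $\nu$.

\begin{lemma}\label{lem:form}
We have $\|\psi^\nu_{l,t}\|\le1$. Fix $j>m$ and condition on the columns before $j$. In each mode, $\psi_{j,t}$ is a positive multiple of $v_t$, where
\begin{equation}\label{eq:rec}
v_0=\Gamma g,\qquad v_{t+1}=(D+E_t)\phi(v_t).
\end{equation}
Here $g$ is a standard Gaussian triple in $\R^k$. The matrices $\Gamma$ and $E_t$ (one for each mode) do not depend on $g$, and they satisfy $0\preceq\Gamma\preceq I$ and $\|D+E_t\|\le1$. Moreover:
\begin{enumerate}
\item If $i>m$ is free at time $0$, then $\|(\Gamma-I)e_i\|\le2\xi$. If $i\in[k]$ is free at time $t+1$, then row $i$ and column $i$ of $E_t$ have norm at most $2\xi$.
\item If $j=m+1$, then all coordinates are always free and $\|E_t\|\le\xi$.
\item If $t\ge1$ and $v_t$ is $r$-concentrated on some $i>m$ with $w_i\ge1/R$, then $q_{j,t}$ is $O(r+\eps)$-close to factor $i$.
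\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar P_t$ and $P_t$ project onto the orthogonal complements of the first $m$ and the first $j-1$ columns at time $t$. Put $\bar G_t=SA^T\bar P_tAS$ and $G_t=SA^TP_tAS$. Part 3 of Lemma~\ref{lem:defl} and \eqref{eq:env} give $\|S_0A^T\bar P_tAS_0-\Pi\|\le\xi^2/2$. Hence $0\preceq\bar G_t\preceq I$ and $\|\bar G_t-\Pi\|\le\xi^2$. In particular $\|\psi^\nu_{l,t}\|\le1$. Also $G_t=\bar G_t-\Psi_t$ with $\Psi_t=\sum_{m<l<j}\psi_{l,t}\psi_{l,t}^T$, so both $G_t$ and $\Psi_t$ lie between $0$ and $I$.

We may take the restart to be Gaussian and omit all normalizations. Then $v_0$ has covariance $G_0$, so we take $\Gamma=G_0^{1/2}$. One step sends $v_t$ to $SA^TP_{t+1}AW\phi(S^{-1}v_t)$. This is a positive multiple of $G_{t+1}\Omega\phi(v_t)$, where $\Omega=WS_0^{-3}$ satisfies $\|\Omega\|\le1$ and $\Pi\Omega=D$. So \eqref{eq:rec} holds with
\[
E_t=(\bar G_{t+1}-\Pi)\Omega-\Psi_{t+1}\Omega .
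\]
Parts 1 and 2 follow from $\Psi_t^2\preceq\Psi_t$ and $(I-\Gamma)^2\preceq I-G_0$.

For part 3, let $u=A^Tq_{j,t}$. As $S_0\succeq I$ and $S_0\succeq W$, both $\|u_{-i}\|$ and $\|(Wu)_{-i}\|$ are at most $r|u(i)|\le Rrw_i$. For $t\ge1$ all columns lie in the span of $A$, so $q_{j,t}=A(A^TA)^{-1}u$ is within $O(r+\eps)$ of $\pm A_i$.
\end{proof}

The next lemma is the source of cancellation. A \emph{flip} replaces one $g^\nu$ by $-g^\nu$. In \eqref{eq:rec}, it negates mode $\nu$ of $v_0$ and the other two modes of each later $v_t$, and changes nothing else. So each entry of $v_t$ or $E_t\phi(v_t)$ is odd under some flip, and its absolute value is invariant under all flips. This remains true if we rescale $g$ or set some of its coordinates to zero. Sign symmetry and trajectories with a coordinate left out have been used to study random initialization before, notably by \citet{CCFM}.

\begin{lemma}\label{lem:odd}
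Let $\Sigma$ be a measurable flip-invariant set. Let $f:\Sigma\to\R$ be $\lambda$-Lipschitz and odd under some flip. Then $\Prob(g\in\Sigma,\ |f(g)|>\lambda u)\le2e^{-u^2/2}$ for $u>0$.
\end{lemma}

\begin{proof}
Extend $f$ to the whole space by $\inf_{y\in\Sigma}(f(y)+\lambda\|\cdot-y\|)$, and take the odd part of the extension under the flip. The result is $\lambda$-Lipschitz, agrees with $f$ on $\Sigma$, and has mean zero. Any such function of a standard Gaussian vector exceeds $\lambda u$ in absolute value with probability at most $2e^{-u^2/2}$ \citep[Theorem 5.6]{BLM}.
\end{proof}

\section{Global convergence of a single column}

In this section $j=m+1$, the parameter $L\ge\log k$ exceeds a large constant, and
\[
\Lambda=L^{30},\qquad \xi=\Lambda^{-30},\qquad\sigma=L^{-6}.
\]
The functions $p$ and $\mu$ are those of Section~\ref{sec:over}.

\begin{proposition}\label{prop:single}
Outside an event of probability $1/(kL^2)$, the following holds. If $\mu(g)\ge\sigma$, then at some time $1\le t\le O(\log(kL))$ the iterate $v_t$ is $(1/\Lambda)$-concentrated on a remaining factor $i$ with $w_i\ge\mu(g)/(2L)$.
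\end{proposition}

We first show that \eqref{eq:orth} is stable as long as the perturbation is small in every entry. For any sequence with $v_{t+1}=D\phi(v_t)+n_t$, where $n_t=E_t\phi(v_t)$, write $p_t=p(v_t)$ and define $f_t,f_t'$ by
\begin{equation}\label{eq:pert}
p_{t+1}=p_t\circ p_t+f_t,\qquad v_{t+2}=p_t\circ v_t+f'_t .
\end{equation}
Call the sequence \emph{$\zeta$-quiet up to time $t'$} if $\|v_0\|_\infty\le\Lambda^{1/3}$, and $\|p_t\|_\infty\le1+1/\Lambda$ and $\|n_t\|_\infty\le\zeta$ for all $t<t'$.

\begin{lemma}\label{lem:quiet}
Let $\zeta\le\Lambda^{-10}$ and $t'\le\Lambda$. Consider two sequences that are $\zeta$-quiet up to time $t'$ and have the same matrices $E_t$, with $\|E_t\|\le\zeta$ for $t<t'$. Let $\Delta$ denote their difference. Whenever the iterates involved have index at most $t'$,
\begin{gather*}
\|v_t\|_\infty\le\Lambda,\qquad \|f_t\|_\infty,\|f_t'\|_\infty\le\Lambda^4\zeta,\qquad\|\Delta f_t\|,\|\Delta f'_t\|\le\Lambda^4\zeta\|\Delta v_t\|,\\
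\|\Delta p_t\|,\ \|\Delta v_t\|\le5\Lambda^22^t\|\Delta v_0\| .
\end{gather*}
\end{lemma}

\begin{proof}
By \eqref{eq:orth},
\[
f_t=p(v_{t+1})-p(v_{t+1}-n_t),\qquad f'_t=D\phi(v_{t+1})-D\phi(v_{t+1}-n_t)+n_{t+1}.
\]
If $\|v_{t+1}\|_\infty\le\Lambda$, their entries are $O(\Lambda^2\zeta)$. Since $\|v_1\|_\infty\le\Lambda^{2/3}+1$, induction with \eqref{eq:pert} gives $\|v_t\|_\infty=O(\Lambda^{2/3})$. This proves the first two claims.

Let $a_t=\|\Delta p_t\|$ and $b_t=\|\Delta v_t\|$. By \eqref{eq:phi}, $b_{t+1}=O(\Lambda b_t)$ and $\|\Delta n_t\|\le2\Lambda\zeta b_t$. Every monomial in $f_t$ and $f_t'$ contains an entry of $n_t$ or $n_{t+1}$, so
\[
\|\Delta f_t\|+\|\Delta f'_t\|=O\big(\Lambda^2\|\Delta n_t\|+\Lambda\zeta b_{t+1}+\|\Delta n_{t+1}\|\big)=O(\Lambda^3\zeta b_t),
\]
where the term with $n_{t+1}$ is needed only for $f_t'$. Now \eqref{eq:pert} gives
\[
a_{t+1}\le(2+2/\Lambda)a_t+\Lambda^4\zeta b_t,\qquad b_{t+2}\le2b_t+2\Lambda a_t .
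\]
We have $a_0\le\Lambda b_0$ and $b_1\le\Lambda^2b_0$. By induction, $a_t\le\Lambda\lambda^tb_0$ and $b_t\le\Lambda^2\lambda^tb_0$ with $\lambda=2+3/\Lambda$. Finally $\lambda^t\le5\cdot2^t$ for $t\le\Lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
We divide the argument into five steps.

\emph{Step 1: the initialization.} Except with probability $e^{-3L}$,
\begin{equation}\label{eq:init}
\|g\|_\infty,\ \|\Gamma g\|_\infty\le L,\qquad\|\Pi(\Gamma-I)g\|_\infty\le2\xi L,
\end{equation}
and the set $J=\{i>m:|p(g)(i)|^{1/3}\ge(1-1/L)\mu(g)\}$ has size $O(L)$.

Indeed, \eqref{eq:init} is a Gaussian tail bound. The claim on $J$ is trivial if $k-m\le5L$. Otherwise let $\pi_i(x)=\Prob(|p(g)(i)|^{1/3}\ge x)$, and choose $x>0$ with $\sum_{i>m}\pi_i(x)=5L$. Then $\Prob(\mu(g)<x)\le e^{-5L}$. On the ball $\|g(i)\|^2\le4L$, whose complement has probability at most $1/k$, dilation by $(1-1/L)^{-1}$ changes the Gaussian density by a bounded factor. Hence $\pi_i((1-1/L)x)\le O(\pi_i(x))+1/k$. By a Chernoff bound, at most $O(L)$ coordinates exceed $(1-1/L)x$, except with probability $e^{-5L}$.

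\emph{Step 2: the first steps.} Let $\zeta=\Lambda^{-20}$ and $t_0=\lfloor\log_2\Lambda\rfloor$. Fix a set $J'\subseteq[k]$ and a number $K\ge\sigma/4$. Let $g_{-J'}$ be $g$ with the coordinates in $J'$ set to zero, and start the recursion at $v_0=\Gamma g_{-J'}/K$. For $t<t_0$, let $\Sigma_t$ be the set of $g$ for which $\mu(v_0)\le1$ and the sequence is $\zeta$-quiet up to time $t$. This set is flip-invariant. On it, \eqref{eq:pert} gives $\|p_t\|_\infty\le1+3^t\Lambda^4\zeta\le1+1/\Lambda$. By Lemma~\ref{lem:quiet} and \eqref{eq:phi}, each entry of $n_t$ is Lipschitz on $\Sigma_t$ with constant $10\xi\Lambda^32^t/K\le\zeta/\Lambda$. Lemma~\ref{lem:odd} therefore gives $\Prob(\Sigma_t\setminus\Sigma_{t+1})\le6ke^{-\Lambda^2/2}$.

Take a union bound over $t<t_0$, over the $e^{O(L^2)}$ sets $J'$ of size $O(L)$, and over $K$ in the grid $\zeta^2\mathbb Z\cap[\sigma/4,2L]$. Except with probability $e^{-\Lambda}$, each of these sequences that has $\|v_0\|_\infty\le\Lambda^{1/3}$ and $\mu(v_0)\le1$ is $\zeta$-quiet up to time $t_0$. Call $g$ \emph{regular} if this holds, the conclusions of Step 1 hold, and $\mu(g)\ge\sigma$.

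Let $g$ be regular. As $\|g-g_{-J}\|=O(L^{3/2})$, both $y=g$ and $y=g_{-J}$ satisfy $\|\Gamma y\|_\infty\le L^2$ and $\|p(\Gamma y)-p(y)\|_\infty=O(\xi L^6)$. Let $K$ be the least grid point that is at least $\mu(\Gamma g)$. Let $K'$ be the largest that is at most $(1-1/(2L))K$. The definition of $J$ gives $\mu(\Gamma g_{-J})\le K'$. So the sequences started at $\Gamma g/K$ and at $\Gamma g_{-J}/K'$ are quiet up to time $t_0$.

The sequence started at $\Gamma g_{-J}/K$ is the latter one multiplied by $(K'/K)^{2^t}$. It is also quiet, and at times $t_0-1$ and $t_0$ its norm is at most $\sqrt{3k}\,\Lambda e^{-\Lambda/(8L)}\le1$. Comparing with it by Lemma~\ref{lem:quiet}, the sequence $v_t$ started at $\Gamma g/K$ satisfies
\begin{equation}\label{eq:sparse}
\|v_{t_0-1}\|,\ \|v_{t_0}\|\le1+O(\Lambda^3L^{3/2}/\sigma)\le\Lambda^4/2 .
\end{equation}
It also has $|\|p_0\|_\infty-1|\le\zeta$, and so $|\|p_t\|_\infty-1|\le1/\Lambda$ for $t\le t_0$.

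\emph{Step 3: later steps.} Normalize this sequence by $\bar v_t=v_t/\mu(v_t)$. Then
\[
\bar v_{t+1}=\lambda_t(D+E_t)\phi(\bar v_t)=(D+\bar E_t)\phi(\bar v_t),
\]
for scalars $\lambda_t>0$ and $\bar E_t=\lambda_t(D+E_t)-D$. Put $\bar\zeta=\Lambda^{-13}$ and $\delta=\Lambda^4\bar\zeta=\Lambda^{-9}$. We show by induction on $t\le\Lambda$ that $\bar v$ is well defined and $\bar\zeta$-quiet up to time $t$, and that $\bar E_0,\dots,\bar E_{t-1}$ have norm at most $\bar\zeta$.

Assume this for $t$. Comparison with the zero sequence in Lemma~\ref{lem:quiet} bounds the norm of each $f'$ by $\delta$ times the norm of the iterate. So the norm grows by a factor of at most $1+\delta$ in two steps, and \eqref{eq:sparse} gives
\begin{equation}\label{eq:sparse2}
\|\bar v_t\|\le\Lambda^4\qquad\text{if }t\ge t_0 .
\end{equation}
It follows that $\|E_t\phi(\bar v_t)\|_\infty\le2\zeta$. For $t<t_0$ this is Step 2, and for $t\ge t_0$ it holds because $2\xi\Lambda^5\le\zeta$. The triple $D\phi(\bar v_t)$ has $\mu=1$ and entries at most $\Lambda^2$. Hence $\lambda_t=1+O(\Lambda^4\zeta)$. Thus $\|\bar E_t\|$ and $\|\bar E_t\phi(\bar v_t)\|_\infty$ are $O(\Lambda^6\zeta)\le\bar\zeta$, which completes the induction.

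\emph{Step 4: a single survivor wins.} From now on $p_t=p(\bar v_t)$, so $\|p_t\|_\infty=1$ and $\|f_t\|_\infty\le\delta$. Call $i$ \emph{alive} at time $t$ if $|p_t(i)|\ge1-3\delta$. If $i$ is not alive, \eqref{eq:pert} shows that $1-|p_t(i)|$ grows by a factor of at least $7/6$ per step until it exceeds $1/2$, and then stays above $1/2$.

Let $t_1=\lceil\log_2(k^3\Lambda^8)\rceil$, and suppose that only $i$ is alive at time $t_1$. After $O(\log\Lambda)$ more steps, \eqref{eq:pert} and \eqref{eq:sparse2} give
\[
\|(\bar v_{t+2})_{-i}\|\le\tfrac12\|(\bar v_t)_{-i}\|+\delta\Lambda^4 .
\]
After another $O(\log\Lambda)$ steps, $\|(\bar v_t)_{-i}\|\le3\Lambda^{-5}$. All these times are less than $\Lambda$. Since $|p_t(i)|=1$, we have $|\bar v_t^\nu(i)|\ge\Lambda^{-2}$ in each mode, so $\bar v_t$ is $(1/\Lambda)$-concentrated on $i$. As $i$ was alive at time $0$, we have $i>m$, and \eqref{eq:init} gives $w_iL\ge\mu(g)/2$.

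\emph{Step 5: ties are unlikely.} Fix remaining factors $i\ne i'$. Let $\mathcal T$ be the set of regular $g$ for which both are alive at time $t_1$, and hence at all earlier times. On $\mathcal T$, the entries of $g$ and of $\Gamma g$ at $i$ and $i'$ have absolute value in $[L^{-21},L]$.

Suppose $g,\tilde g\in\mathcal T$ differ only in that $\tilde g^1(i)=(1+\vartheta)g^1(i)$, with $0<|\vartheta|\le\Lambda^{-5}$. Start $\tilde v$ at $\Gamma\tilde g/\mu(\Gamma g)$ and iterate with the matrices $\bar E_t$ that belong to $g$. Each $\tilde v_t$ is a scalar multiple of the iterate of $\tilde g$. Let $t_*$ be the largest $t\le t_1$ with $2^t|\vartheta|\le\Lambda^{-5}$. We have $\|\Delta v_0\|\le2L^7|\vartheta|$. As long as $\tilde v$ is $2\bar\zeta$-quiet, Lemma~\ref{lem:quiet} gives
\begin{equation}\label{eq:near}
\|\Delta p_t\|,\ \|\Delta v_t\|\le\Lambda^32^t|\vartheta| .
\end{equation}
For $t\le t_*$ this is at most $\Lambda^{-2}$, which by \eqref{eq:phi} keeps $\tilde v$ quiet for one more step. So \eqref{eq:near} holds for all $t\le t_*$.

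Let $\tilde p_t=p(\tilde v_t)$ and
\[
h_t=\log\Big|\frac{\tilde p_t(i)}{\tilde p_t(i')}\Big|-\log\Big|\frac{p_t(i)}{p_t(i')}\Big| .
\]
Since $\|(\Gamma-I)e_i\|\le2\xi$, \eqref{eq:init} gives $h_0=\log(1+\vartheta)+O(\xi L^{22}|\vartheta|)$. At $i$ and $i'$ we have $\log|p_{t+1}|=2\log|p_t|+\log(1+f_t/p_t^2)$, and likewise for $\tilde p$. Lemma~\ref{lem:quiet} and \eqref{eq:near} therefore give
\[
h_{t+1}=2h_t+O(\delta\Lambda^32^t|\vartheta|)\qquad(t<t_*).
\]
As $t_*\delta\Lambda^3\le\Lambda^{-5}$, we obtain $|h_{t_*}|\ge2^{t_*}|\vartheta|/2$. Both coordinates are alive for both initializations, so $|h_{t_*}|\le7\delta$. Hence $2^{t_*}|\vartheta|\le14\delta<\Lambda^{-5}/2$. This forces $t_*=t_1$ and $|\vartheta|\le2^{-t_1}$.

Now fix all entries of $g$ other than $g^1(i)$. Cover $\{x:L^{-21}\le|x|\le L\}$ by $\Lambda^6$ intervals of length $L^{-21}\Lambda^{-5}$. Each meets $\mathcal T$ in a set of diameter at most $L2^{-t_1}$. Therefore $\Prob(\mathcal T)\le\Lambda^72^{-t_1}\le1/(k^3\Lambda)$. Summing over pairs, the total failure probability is at most $e^{-3L}+e^{-\Lambda}+1/(k\Lambda)\le1/(kL^2)$.
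\end{proof}

\section{Proof of convergence on the periodic schedule}

\begin{proof}[Proof of Theorem~\ref{thm:periodic}]
Let $R=\min\{\gamma,L^8\}$ and $\eta=\max\{C_1\rho,\min\{\eta_*,L^{-C_0}\}\}$. For large $C_0$, condition \eqref{eq:env} holds with the $\xi$ of the previous section. We show inductively that the first $m$ columns are $\eta$-settled from step $m\tau$ onwards. For $m=k$ the theorem then follows from part 1 of Lemma~\ref{lem:defl}.

Assume the claim for $m$. Say that the next period \emph{fails} if $\mu(g)<\sigma$ or if the exceptional event of Proposition~\ref{prop:single} occurs. If it does not fail, then within $O(\log(kL))$ steps column $m+1$ concentrates on a remaining factor whose weight is at least $1/R$ times the largest remaining weight. By part 3 of Lemma~\ref{lem:form}, the first $m+1$ columns are then $(c_1/R)$-settled. By \eqref{eq:polish}, they are $\eta$-settled from the end of the period onwards.

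Stop the process at the first failure. The exceptional events have total probability at most $L^{-2}$. It remains to bound the probability that $\mu(g)<\sigma$ in some period. Give each period a label $(b,n)$. Here the largest remaining weight, in the original scale, lies in $[2^b,2^{b+1})$, and $n\ge1$ remaining factors have weight at least $2^bL^{-2}$. If $\mu(g)<\sigma$, each of these $n$ factors has $\min_\nu|g^\nu(i)|<2L^{-4}$. This has conditional probability at most $(6L^{-4})^n$.

On the other hand, the heaviest remaining factor alone ensures $\mu(g)\ge1/10$ with probability at least $1/2$. In that case either the process stops, or by Proposition~\ref{prop:single} one of the $n$ factors is recovered and the label changes. A label never recurs once it has changed, so the expected number of periods with a given label is at most $2$. There are at most $s\le L$ values of $b$. The probability in question is thus at most $2s\sum_{n\ge1}(6L^{-4})^n=O(L^{-3})$.
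\end{proof}

\section{Proof of convergence with locking}

Put $\ell=\log k$ and
\[
a=\alpha/6,\qquad\kappa=a/20,\qquad R_0=\sqrt{2/a},\qquad R=8R_0,\qquad V=5/\sqrt a .
\]
We choose, in this order, a small $\beta$, a large integer $t_1$, a small $\xi$, a small $\eps_0$ and a large $k_0$, all depending only on $\alpha$. We first check that the test recognizes true factors.

\begin{lemma}\label{lem:test}
Let $\eps\le\beta/4$. A triple that passes the test in Algorithm~\ref{alg:lock} is $O(\beta^{1/4})$-close to a factor of weight at least $\theta/2$. A triple that is $\eta$-close to a factor of weight at least $2\theta$ passes the test if $R\eta\le c\beta$, for a small constant $c$.
\end{lemma}

\begin{proof}
Let $u=A^Tq$ and $z=Wu$. Then $\|T\times_\nu q^\nu\|_F$ lies between $(1-\eps)\|z^\nu\|$ and $(1+\eps)\|z^\nu\|$, and $T(q)=\sum_iz^1(i)u^2(i)u^3(i)$. If $q$ passes, then
\[
(1-2\beta)\|z^1\|\le|T(q)|\le(1+\eps)\|z^1\|_\infty .
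\]
So the largest entry $z^1(i)$ satisfies $\|z^1_{-i}\|=O(\sqrt\beta)|z^1(i)|$, and $w_i\ge|z^1(i)|\ge\theta/2$. The same display now forces $|u^2(i)u^3(i)|\ge1-O(\sqrt\beta)$. Thus $q^2$ and $q^3$ are within $O(\beta^{1/4})$ of $\pm A_i^2$ and $\pm A_i^3$. Repeat the argument for $z^2$ and $z^3$. The three indices agree, since no vector is near two different factors.

Conversely, if $q$ is $\eta$-close to factor $i$, then $|T(q)|\ge(1-O(R\eta))w_i$ and $\|z^\nu\|\le(1+R\eta)w_i$. The second claim follows.
\end{proof}

We fix $\beta$ so that every triple that passes is $(c_1/R)$-close to a factor. In the rest of this section, implied constants may depend on $\alpha$ and $t_1$ but not on $\xi$, and $o(1)$ refers to $k\to\infty$.

Consider a round that begins in the setting of Lemma~\ref{lem:form}, with $m$ locked columns and largest remaining weight $1$. Let $n(w)$ be the number of remaining factors of weight at least $w$. Let $w_*$ be a remaining weight that maximizes $w^2\log(k^an(w))$, and put $n=n(w_*)$. Comparison with $w=1$ gives $2w_*^2\ell\ge a\ell$, so $w_*\ge1/R_0$. Call the $n$ remaining factors of weight at least $w_*$ the \emph{targets}.

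\begin{proposition}\label{prop:many}
Each of the first $\lceil nk^{-a}\rceil$ unlocked columns has probability at least $k^{-2a}/4$ that its iterate $v_{\tau-1}$ is $9R_0\xi$-concentrated on a target.
\end{proposition}

\begin{proof}
Let $K^2=\frac23w_*^2\log(k^an)$ and $K'=(1+\kappa)K$. Then $\frac23a\ell\le K^2\le\frac43\ell$, so $4\sqrt\ell/K'\le V$. Rescale \eqref{eq:rec} to start at $v_0=\Gamma g/K'$. We compare it with the unperturbed sequence $h_0=g/K'$, $h_{t+1}=D\phi(h_t)$.

\emph{Step 1: the first $t_1$ steps.} Suppose every coordinate is free for the column up to time $t_1$. Then on a flip-invariant set of probability $1-O(k^{-7})$,
\begin{equation}\label{eq:track}
\|h_0\|_\infty,\|v_0\|_\infty\le V,\qquad\|\Pi(v_0-h_0)\|_\infty=O(\xi),\qquad\|v_t-h_t\|_\infty=O(\xi)\quad(1\le t\le t_1).
\end{equation}
At time $0$ these are Gaussian tail bounds. On the set where \eqref{eq:track} holds up to time $t<t_1$, the entries of $v_0,\dots,v_t$ are $O(1)$. By \eqref{eq:phi}, $\phi(v_t)$ is $O(1/\sqrt\ell)$-Lipschitz in $g$ there. So each entry of $E_t\phi(v_t)$ is $O(\xi/\sqrt\ell)$-Lipschitz. Lemma~\ref{lem:odd} with $u=4\sqrt\ell$ gives \eqref{eq:track} at time $t+1$. The same proof applies when one coordinate of $g$ is set to zero.

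\emph{Step 2: the earlier columns leave room.} We show by induction over the columns in question that, with probability $1-O(k^{-6})$, the assumption of Step 1 holds for all of them. It is trivial for the first. If there is a second, then $n>k^a$.

Consider a column $l$ for which the assumption holds. Each target has $\min_\nu|g^\nu(i)|\ge\sqrt{a\ell}/2$ with probability $k^{-3a/8-o(1)}$. By a Chernoff bound, at least $nk^{-a/2}$ targets do so, except with probability $k^{-7}$. At these targets, all $|h_t^\nu(i)|$ with $t\le t_1$ are bounded below by a positive constant. For small $\xi$, \eqref{eq:track} then shows that $\|v_t^\nu\|^2$ is at least a constant times $nk^{-a/2}$, while $\|v_t\|_\infty=O(1)$. Since $\|\psi^\nu_{l,t}\|\le1$, we get $\|\psi_{l,t}\|_\infty^2=O(k^{a/2}/n)$. The sum over fewer than $nk^{-a}$ columns is $O(k^{-a/2})$, and so every coordinate is free for the next column. This completes the induction.

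Now fix one of the columns and condition on those before it, assuming the event just described. The sum of $\|\psi_{l,t}\|^2$ over the earlier unlocked columns and all $t<\tau$ is at most $3\tau nk^{-a}\le\xi^2n/2$. So at least $n/2$ targets are free at \emph{all} times $t<\tau$. Fix such a target $i$. It suffices to show that the column concentrates on $i$ with probability at least $(1-o(1))k^{-2a}/n$, because these events are disjoint for different $i$.

\emph{Step 3: without coordinate $i$, the iterates die out.} Let $\tilde g$ be $g$ with coordinate $i$ set to zero, and let $\tilde v,\tilde h$ be the corresponding sequences. By the choice of $w_*$, every remaining factor $l$ has $3K^2/w_l^2\ge2\log(k^an(w_l))$. The AM--GM inequality gives
\[
\Prob(\mu(\tilde g)>K)\le\sum_{l>m}\Prob\big(\chi_3^2>2\log(k^an(w_l))\big)=O\Big(\frac{\sqrt\ell}{k^a}\sum_{l>m}\frac1{n(w_l)}\Big)=o(1),
\]
as the last sum is at most $1+\ell$. Restrict to the flip-invariant set where $\mu(\tilde g)\le K$ and \eqref{eq:track} holds for $\tilde v,\tilde h$. By \eqref{eq:orth}, $\|\tilde h_t\|_\infty\le V^2$ and $\|\tilde h_{t+2}\|_\infty\le V^2(1+\kappa)^{-2^t}$ for all $t$. By \eqref{eq:phi} and $\|D+E_t\|\le1$, the map $\tilde h_0\mapsto\tilde v_{t_1}$ is Lipschitz on this set with constant
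\[
\lambda_{t_1}=(4V^2)^{t_1}\big((1+\kappa)^{-2^{t_1-3}}+O(\xi)\big).
\]
Choose $t_1$ and then $\xi$ so that $2V\lambda_{t_1}\le b:=1/(128R_0^2)$ and $(1+\kappa)^{2^{t_1}}\ge4$.

Suppose $\tilde h_0\mapsto\tilde v_t$ is $\lambda_t$-Lipschitz on a flip-invariant set. By Lemma~\ref{lem:odd}, imposing $\|\tilde v_t\|_\infty\le V\lambda_t$ removes probability at most $6k^{-7}$. On what is left, \eqref{eq:phi} allows $\lambda_{t+1}=2V\lambda_t^2$. This uses no freeness. Hence, with probability $1-o(1)$,
\begin{equation}\label{eq:die}
\|\tilde v_t\|_\infty\le b_t:=b^{\,2^{t-t_1}}\qquad(t_1\le t<\tau).
\end{equation}

\emph{Step 4: a slight lead suffices.} Independently of $\tilde g$, we have $w_i|h_0^\nu(i)|\in[1+\kappa,1+2\kappa]$ in all three modes with probability at least
\[
\exp\big(-\tfrac32(1+2\kappa)^2K'^2/w_i^2\big)\ge(k^an)^{-(1+7\kappa)}\ge k^{-2a}/n .
\]
Here we used that the corresponding interval for $g^\nu(i)$ has length at least $\sqrt{2\pi}$. Assume this event and those of Step 3, and let $y_t=v_t-\tilde v_t$. In mode 1, and similarly in the others,
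\begin{equation}\label{eq:y}
y^1_{t+1}=(D+E_t)\big(y_t^2\circ y_t^3+y_t^2\circ\tilde v_t^3+\tilde v_t^2\circ y_t^3\big).
\end{equation}
Column $i$ of $D+E_t$ is within $2\xi$ of $w_ie_i$. For $t\le t_1$, \eqref{eq:track} gives $\|\tilde v_t\|_\infty=O(1)$ and $\tilde v_t(i)=O(\xi)$. Starting from $y_0=h_0(i)\Gamma e_i$, induction gives $\|y_t-h_t(i)e_i\|=O(\xi)$ for $t\le t_1$. Also $w_i|h^\nu_{t_1}(i)|\ge4$. So for small $\xi$, at $t=t_1$ we have
\begin{equation}\label{eq:inv}
\min_\nu|y_t^\nu(i)|\ge\frac2{w_i},\qquad r_t:=\max_\nu\frac{\|(y_t^\nu)_{-i}\|}{|y_t^\nu(i)|}\le\frac1{4R_0}.
\end{equation}
If \eqref{eq:inv} holds at time $t$, then \eqref{eq:die} and \eqref{eq:y} give
\[
\Big\|\frac{y^1_{t+1}}{y_t^2(i)y_t^3(i)}-w_ie_i\Big\|\le2\xi+r_t^2+4b_t\le\frac1{8R_0^2}\le\frac{w_i}2 .
\]
So \eqref{eq:inv} holds at time $t+1$, and $r_{t+1}\le2R_0(2\xi+r_t^2+4b_t)\le r_t/2+4R_0\xi+8R_0b_t$. It follows that $r_{\tau-1}\le8R_0\xi+o(1)$. By \eqref{eq:die}, $\|\tilde v_{\tau-1}\|=o(1)$. Hence $v_{\tau-1}$ is $9R_0\xi$-concentrated on $i$.
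\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lock}]
We return to the original scale of the weights. Let $\eta=\max\{C_1\rho,2^{-2^\tau}\}$, which satisfies \eqref{eq:env} for small $\eps_0$ and large $k_0$. We maintain two properties at the start of each round: the locked columns are $\eta$-settled, and all remaining weights are at most $R\theta/2$. They hold initially, since $w_{\max}/2\le\|T\|_F\le2\sqrt k\,w_{\max}$.

By Lemma~\ref{lem:test}, the columns locked in a round are $(c_1/R)$-close to factors of weight at least $\theta/2$. By orthonormality, these factors differ from each other and from those locked earlier. By the second property, their weights are at least $1/R$ times every remaining weight. So the enlarged list is $(c_1/R)$-settled. Each update $x_j$ depends only on $q_j$, so Lemma~\ref{lem:defl} applies after the reordering, and \eqref{eq:polish} restores the first property.

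For the second property, we show that $N$ rounds at threshold $\theta$ remove all remaining weights above $R\theta/4$. While such a weight exists, $w_*>2\theta$. For small $\xi$ and $\eps_0$, Lemmas~\ref{lem:form} and~\ref{lem:test} show that each column that succeeds in Proposition~\ref{prop:many} is locked. So the expected number of targets locked in the round is at least $nk^{-3a}/4$.

Consider the potential $\Phi=\sum_w\log(1+n(w))$, summed over the $O(1)$ grid points $w=\theta(1+\kappa)^l\le R\theta$, $l\ge0$. It never increases, and $0\le\Phi=O(\ell)$. Let $w$ be the grid point in $(w_*/(1+\kappa),w_*]$. The choice of $w_*$ gives $\log(k^an(w))\le(1+\kappa)^2\log(k^an)$, so $n(w)\le nk^a$. Each target locked therefore lowers $\Phi$ by at least $1/(2nk^a)$, and the expected decrease in the round is at least $k^{-4a}/8$.

Consequently, from any state with the two properties, the expected number of rounds until no remaining weight exceeds $R\theta/4$ is $O(k^{4a}\ell)$. Apply Markov's inequality to consecutive blocks of twice that length. Then $N\ge k^{5a}$ rounds fail to suffice with probability at most $k^{-2}$. Only thresholds for which some weight lies in $(R\theta/4,R\theta/2]$ can fail, and there are at most $k$ of these. So the second property holds throughout with probability at least $1-1/k$.

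All columns are then locked after $O(\log(2\gamma k))$ thresholds, each of which takes $2\tau N$ steps. This is $O(k^\alpha\log2\gamma)$ steps in total. The error bounds follow from \eqref{eq:polish} and part 1 of Lemma~\ref{lem:defl}.
\end{proof}

\section{Proof of convergence for Hybrid-ALS}

\begin{proof}[Proof of Corollary~\ref{cor:hybrid}]
By \eqref{eq:X} and \eqref{eq:polish}, when standard ALS begins its matrices are $X^\nu=A^\nu(I+B^\nu)$ up to column scaling. Here $B^\nu$ has zero diagonal, and with $b=\max_\nu\|B^\nu\|$ we can make $\gamma(\eps+b)$ smaller than any given constant. The least squares update of mode 1 is $A^1WMH^{-1}$, where
\[
M=\big((A^2)^TX^2\big)\circ\big((A^3)^TX^3\big),\qquad H=\big((X^2)^TX^2\big)\circ\big((X^3)^TX^3\big).
\]
In each mode, $\|A^TX-I\|=O(\eps+b)$ and $\|X^TX-A^TX\|=O(b)$. By \eqref{eq:schur}, $\|H-I\|=O(\eps+b)$, and $H-M$ is a diagonal matrix of norm $O(b)$ plus a matrix of norm $O(b(\eps+b))$. The same is then true of $I-MH^{-1}=(H-M)H^{-1}$. After rescaling columns, the update is $A^1(I+B)$, where $B$ has zero diagonal and $\|B\|=O(\gamma b(\eps+b))\le b/2$. The other modes are identical, so each sweep halves $b$.
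\end{proof}

\end{document}
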